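# Sketching Sparse Least-Squares Regression in Almost Input-Sparsity Time for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how cheaply the data of a sparse least-squares problem can be compressed by a random matrix chosen independently of the data. For $d$ features and sparsity $k$, the known sketches that work for every design have either about $d$ rows or about $k$ nonzeros per column, and restricted isometries with few rows cannot be sparse. We show that both costs can be avoided at once. Our sketch $A$ has $k\epsilon^{-2}(d/\epsilon)^{o(1)}$ rows and $(d/\epsilon)^{o(1)}$ nonzeros per column. For *every* matrix $X$, with high probability, a nonlinear decoder recovers $\|Xw\|_2$ from $AX$ within a factor $1\pm\epsilon$ for *all* $k$-sparse $w$. Both parameters are optimal up to the subpolynomial factor, and the result extends to arbitrary unions of subspaces. We deduce optimization error bounds for best subset selection, the LASSO and the elastic net with no restricted eigenvalue or incoherence condition. The decoder, like exact subset selection, uses exhaustive search.

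## 1 Introduction

Let $X\in\mathbb R^{n\times d}$ be a data matrix and $y\in\mathbb R^n$ a target vector. Sparse least-squares regression asks for a vector with few nonzero entries that minimizes

$$
\mathcal F(w)=\frac1{2n}\|Xw-y\|_2^2+\Omega(w). \tag{1}
$$

The penalty $\Omega$ is zero for best subset selection, $\tau\|w\|_1$ for the LASSO, and $\frac\lambda2\|w\|_2^2+\tau\|w\|_1$ for the elastic net.

An *oblivious sketch* replaces $(X,y)$ by $(AX,Ay)$, where $A\in\mathbb R^{m\times n}$ is drawn independently of the data. It has two costs. The number of rows $m$ is the size of the summary. The maximum number $t$ of nonzeros in a column of $A$ is the work per data entry: forming $AX$ takes $O(t\cdot\mathrm{nnz}(X))$ operations, and changing one entry of $X$ takes $O(t)$.

Yang, Zhang, Lin and Jin [1] proposed making both costs small with sparse Johnson–Lindenstrauss (JL) transforms, and used random hashing in their experiments. Their LASSO analysis, however, applies the JL lemma to exponentially many vectors. At that confidence level a sparse JL transform has $t$ at least proportional to the sparsity $k$. The obstruction is real if one estimates $\|Xw\|_2$ by $\|AXw\|_2$. Already for $X=I_d$, preserving all $k$-sparse vectors in this way forces $t\gtrsim\min\{k,d/m\}$ [7, 8].

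**We prove that the obstruction disappears when the sketch is decoded nonlinearly.** The table compares sketches that determine $\|Xw\|_2$ within $1\pm\epsilon$ for all $k$-sparse $w$, with constant probability and for arbitrary $X$.

| Sketch | Rows $m$ | Nonzeros per column $t$ |
|---|---|---|
| Gaussian [4] | $O(k\log d/\epsilon^2)$ | $m$ |
| Sparse JL [5] | $O(k\log d/\epsilon^2)$ | $O(k\log d/\epsilon)$ |
| Sparse subspace embedding [11] | $O(d\log d/\epsilon^2)$ | $O(\log d/\epsilon)$ |
| **Theorem 2** | $k\epsilon^{-2}(d/\epsilon)^{o(1)}$ | $(d/\epsilon)^{o(1)}$ |

The result differs from earlier work in three ways.

- **Both costs are almost optimal.** Every oblivious sketch for sparse regression needs on the order of $k\log(d/k)/\epsilon^2$ rows, whatever the decoder [4]. We match this up to a subpolynomial factor, in time almost linear in $\mathrm{nnz}(X)$.
- **The design is arbitrary.** There is no dependence on restricted eigenvalues, coherence or the size of the entries. Sparse vectors may be replaced by any union of at most $d^k$ subspaces of dimension at most $k$.
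- **The decoder uses the linear dependence among the vectors $Xw$.** It does not treat them one at a time. It first learns a single matrix $U$ such that none of the residuals $(X-U)w$ has much mass on a few coordinates. This step, Theorem 1, is the main technical contribution.

The result concerns the cost of compression and the information that the sketch retains. The decoder searches over exponentially many vectors, so we do not obtain a faster LASSO solver. We work in exact real arithmetic and do not optimize constants.

Section 2 discusses earlier work. Section 3 gives the sketch, the decoder and the guarantees, and Section 4 applies them to (1). The appendices contain the proofs.

## 2 Related Work

**Compressed sparse regression.** Zhou, Lafferty and Wasserman [2] analyzed the LASSO after a Gaussian projection. Non-asymptotic bounds were given by Pilanci and Wainwright [3] for constrained problems, and by Yang et al. [1] for penalized problems with an enlarged $\ell_1$ weight. Mai et al. [4] determined the optimal number of rows for $k$-sparse regression with an arbitrary design, using dense matrices. A recent distributed LASSO sketch uses Gaussian diagonal blocks [14]. *Our question is how much work per data entry a sketch of nearly optimal size requires.*

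**Sparse embeddings.** Input-sparsity time for unconstrained regression is due to Clarkson and Woodruff [9]. The later results [10, 11, 12, 13] also concern a single subspace, and need at least $d$ rows for a design of rank $d$. The closest work is by Bourgain, Dirksen and Nelson [6]. For a union of $d^k$ subspaces of dimension $k$, they obtain $m$ and $t$ both of order $k$, up to factors polynomial in $\epsilon^{-1}\log(nd)$. They obtain smaller $t$ when the subspaces are incoherent with the coordinate axes. Fourier-based transforms are fast on dense data but do not exploit zeros in $X$. *We assume no incoherence. The decoder creates it by subtracting a matrix learned from the sketch.*

**Sparse recovery.** When $X=I$, sparse sketches with nonlinear decoders are classical [15, 16]. We borrow from [16] the scheme of subtracting an estimate and examining the residual with fresh measurements. *In regression the dictionary $X$ is itself unknown, and cancellation among its columns can produce large coordinates that stand out in no single column.*

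**Tools.** Lemma 3 adapts the semigroup proof of Pisier's $K$-convexity inequality [17] to random hashing. We also use expander matrices [18], matrix concentration [19], and several standard devices: smoothing a maximum by an $\ell_p$ norm, Gaussian integration by parts, projected stochastic gradient descent, and the median of means.

## 3 A Sparse Sketch for Every Design

**Notation.** For a vector $v$, let $\|v\|_{(K)}$ be the Euclidean norm of its $K$ entries of largest magnitude. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The $i$-th row of $Y$, written as a column vector, is $Y_i$. For a finite set $T$, put $\|Y\|_T=\max_{w\in T}\|Yw\|_2$. We write $a=(1\pm\epsilon)b$ for $|a-b|\le\epsilon b$.

A *$k$-model* is a union $\mathcal C$ of at most $d^k$ subspaces of $\mathbb R^d$, each of dimension at most $k$. The $k$-sparse vectors form a $k$-model.

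Let $d\ge2$, $1\le k\le d$ and $0<\epsilon\le1/2$. Set

$$
N=\lceil C_0(d/\epsilon)^4\rceil,\quad L=\ln N,\quad \Gamma=e^{\sqrt{L\ln L}},\quad K=\lceil5kL\rceil,\quad M=\lceil\Gamma^{200}K/\epsilon^2\rceil .
$$

Thus $\Gamma=(d/\epsilon)^{o(1)}$. The absolute constant $C_0$ is large. We use without comment that $L$ exceeds any fixed constant, and that $L^c\le\Gamma$ and $\Gamma^c\le N$ for any fixed $c$. In particular $K\le M\le N$.

**Geometric interpretation.** A collision under hashing does little harm to a *flat* vector, meaning one for which $\|v\|_{(K)}$ is small. We therefore seek a known matrix $U$ that makes $(X-U)w$ flat for all relevant $w$.

We find $U$ by descending a convex potential that measures how far the hashed residual is from being flat. The obvious stochastic gradient is too noisy, because each bucket mixes about $N/M$ rows. But the true gradient at row $i$ equals an averaged Hessian $H_i$ applied to that row. The matrices $H_i$ can be estimated, and on average they differ from one common matrix in only a few directions. Keeping only those directions removes most of the noise.

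### 3.1 The Sketch and Its Running Time

We use three kinds of matrices, each with $N$ columns.

- A *Gaussian hash* $S\in\mathbb R^{M\times N}$ has a single nonzero $S_{h(i),i}=g_i$ in column $i$. The $h(i)$ are uniform in $\{1,\dots,M\}$, the $g_i$ are standard normal, and all are independent.
- A *Bernoulli block* $B\in\mathbb R^{M\times N}$ has independent entries. Each equals $1$ or $-1$ with probability $1/(2M)$ apiece, and $0$ otherwise.
- The *expander block* $E$ is a fixed $0/1$ matrix with $O(ML)$ rows and exactly $t_0=O(L)$ ones per column. It satisfies $\|Ev\|_1\ge\frac{t_0}2\|v\|_1$ for all $M$-sparse $v$. Such a matrix exists by [18].

Stack $E$, one Bernoulli block, and $\lceil7L\rceil$ *batches*. Each batch consists of $\lceil\Gamma^{11}\rceil$ Gaussian hashes and one Bernoulli block. Multiply the stack on the right by a CountSketch matrix $A_0\in\mathbb R^{N\times n}$, which has one random sign in a uniformly random position of each column. All blocks are independent.

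To make the sparsity bound deterministic, replace by zero any Bernoulli block that has a column with more than $L$ nonzeros. A given column does so with probability at most $(e/L)^L\le N^{-3}$. Hence the probability of any replacement is at most $1/N$, and we analyze the unmodified blocks.

The resulting matrix has $k\epsilon^{-2}\Gamma^{O(1)}$ rows and $\Gamma^{O(1)}$ nonzeros per column. The decoder knows the blocks.

### 3.2 The Decoder

Until the statement of Theorem 2, $X$ denotes an $N\times d$ matrix, which will later be the data multiplied by $A_0$. A *test set* for $X$ is a known set $T\subset\mathbb R^d$ with $|T|\le e^K$ and $\|X\|_T\le1$. We may assume that

$$
T\text{ spans }\mathbb R^d,\qquad \|w\|_2\le1\ \ (w\in T),\qquad \|X\|_F\le d. \tag{2}
$$

Indeed, restrict to the span of $T$, which can only lower the dimension. By John's theorem, choose coordinates in which $\mathrm{conv}(\pm T)$ lies between the balls of radii $d^{-1/2}$ and $1$. Then $\|X\|\le\sqrt d$. This change depends only on $T$ and multiplies $X$ on the right, so it can be applied to the sketch.

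**The potential.** Let $\mathcal U$ be the set of $K$-sparse vectors $u\in(2\sqrt K)^{-1}\mathbb Z^M$ with $\|u\|_2\le1$. Then $|\mathcal U|\le M^K(4\sqrt K+1)^K\le N^{2K}$. Fix an even integer $p\in[3KL,4KL]$, so that $|\mathcal U||T|\le e^p$. For $Z\in\mathbb R^{M\times d}$ and $Y\in\mathbb R^{N\times d}$, define

$$
\|Z\|_*=\Big(\sum_{u\in\mathcal U,\,w\in T}(u^\top Zw)^p\Big)^{1/p},\qquad \nu(Y)=\big(\mathbb E\|SY\|_*^2\big)^{1/2}.
$$

The norm $\|\cdot\|_*$ is invariant under permutations and sign changes of rows. Given $\mu>0$, put

$$
\varphi(Z)=\min_V\Big\{\tfrac12\|Z-V\|_F^2+\tfrac\mu2\|V\|_*^2\Big\},\qquad \Psi(Y)=\mathbb E\,\varphi(SY).
$$

Let $V(Z)$ be the minimizer and $W(Z)=Z-V(Z)$. The function $\varphi$ is a Moreau envelope, so it is convex and has the $1$-Lipschitz gradient $W$. It is homogeneous of degree two, and

$$
\|W(Z)\|_F^2+\mu\|V(Z)\|_*^2=2\varphi(Z),\qquad \Psi(Y)\le\tfrac\mu2\nu(Y)^2. \tag{3}
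$$

We check in Appendix B.2 that $\varphi$ is smooth away from $0$. Let $P_b(Z)$ be the $d\times d$ diagonal block of its Hessian that corresponds to row $b$, with $P_b(0)=0$. For a given $Y$, define

$$
G=\nabla\Psi(Y),\qquad H_i=\mathbb E\,P_{h(i)}(SY)\quad(1\le i\le N),\qquad H_0=\frac1M\sum_{b=1}^M\mathbb E\,P_b(SY).
$$

**The filtered gradient.** If $Y=X-U$ with $U$ known, the decoder can form $SY=SX-SU$. It computes a matrix $\widehat G$ as follows.

1. Estimate $H_0,\dots,H_N$ by their empirical averages $\widehat H_0,\dots,\widehat H_N$ over $\lceil\Gamma^5\rceil$ fresh Gaussian hashes.
2. Find $d\times d$ matrices $F_1,\dots,F_N$ satisfying the convex constraints
$$
\|F_i\|^2,\ \|I-F_i\|^2\le2\Gamma,\qquad \sum_iF_i^\top F_i\preceq2M\Gamma^3I,\qquad (I-F_i)\widehat H_i(I-F_i)^\top\preceq2\widehat H_0+\tfrac3\Gamma I. \tag{4}
$$
Take the solution of least Frobenius norm. If there is no solution, take all $F_i=0$.
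3. With one more fresh Gaussian hash, output the matrix with rows $\widehat G_i=g_iF_i\,W(SY)_{h(i)}$.

The decoder runs projected gradient steps with $\widehat G$, and restarts with a smaller search radius after each round. Appendix A.1 gives the schedule.

### 3.3 Theoretical Guarantees

Four lemmas underlie the analysis. The first says that $\nu$ controls flatness.

**Lemma 1.** For every $Y$ and every $w\in T$,
$$\|Yw\|_{(K)}\le2\nu(Y),\qquad \|Yw\|_2\le2\sqrt{M/K}\,\nu(Y).$$

**Lemma 2.** For every $Y$ we have $0\preceq H_i\preceq I$ for $0\le i\le N$, and:

- (a) $G_i=H_iY_i$ and $\sum_{i=1}^NY_i^\top H_iY_i=2\Psi(Y)$;
- (b) $\sum_{i=1}^N(H_i-H_0)^2\preceq MI$;
- (c) $\mathrm{tr}(DH_0D^\top)\le32\mu KL\,\|D\|_T^2/M$ for every $D\in\mathbb R^{N\times d}$.

**Lemma 3.** For every $Y$,
$$\|G\|_F\le\sqrt{2\Psi(Y)},\qquad \nu(Y-G)\le256L^4\sqrt{2\Psi(Y)/\mu}.$$

**Lemma 4.** Suppose $\|Y\|_F\le N$. With probability at least $1-1/N$ over step 1, the following hold for every $D\in\mathbb R^{N\times d}$, with expectations taken over step 3:

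$$
\mathbb E\|\widehat G\|_F^2\le\Gamma^4\Psi(Y)+N^{-3},\qquad
\langle G-\mathbb E\widehat G,D\rangle\le\frac{\Psi(Y)}2+\frac{64\mu KL}M\|D\|_T^2+\frac4\Gamma\|D\|_F^2 .
$$

**Remark.** By Lemma 3, a matrix with small potential is a flat matrix plus one of small Frobenius norm. Lemma 2(b) bounds a sum of $N$ terms by $M$. This is why the bucket size $N/M$ does not appear in Lemma 4.

**Theorem 1 (Flattening).** Let $T$ be a test set for $X\in\mathbb R^{N\times d}$. From $T$ and the products $SX$ for $\lceil\Gamma^{11}\rceil$ independent Gaussian hashes, the decoder finds a matrix $U$ such that, with probability at least $1-L^{-2}$,

$$
\|(X-U)w\|_{(K)}\le\Gamma^{43}\sqrt{K/M}\quad\text{and}\quad\|(X-U)w\|_2\le\Gamma^{43}\qquad\text{for all }w\in T.
$$

**Theorem 2 (Main theorem).** There is an absolute constant $C$ with the following property. For all $n,d,k,\epsilon$ as above and $0<\delta\le1/2$, there is a distribution on matrices $A\in\mathbb R^{m\times n}$ with

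$$
m\le\frac k{\epsilon^2}\,\Gamma^C\ln\frac1\delta\qquad\text{and at most}\qquad \Gamma^C\ln\frac1\delta\quad\text{nonzeros per column},
$$

and a decoder, such that the following holds for every $X\in\mathbb R^{n\times d}$ and every $k$-model $\mathcal C$. Given $\mathcal C$, $AX$ and the random choices defining $A$, the decoder returns a matrix $\widehat X$ with $O(k\log d/\epsilon^2)$ rows. With probability at least $1-\delta$,

$$
\|\widehat Xw\|_2^2=(1\pm\epsilon)\|Xw\|_2^2\qquad\text{for all }w\in\mathcal C .
$$

**Remark.** The distribution of $A$ does not depend on $\mathcal C$, and the bounds do not depend on $n$. The column sparsity is subpolynomial in $1/\epsilon$ as well as in $d$. The lower bounds of [7, 8] do not apply, because $\widehat X$ is a nonlinear function of $AX$.

## 4 Subset Selection, LASSO and Elastic Net under Sparse Sketches

Let $1\le s\le d/2$. Apply Theorem 2 to the matrix $[X,y]$ and the model of $(2s+1)$-sparse vectors in $\mathbb R^{d+1}$. Write the output as $[\widehat X,\widehat y]$. Let $\widehat w$ be any minimizer of

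$$
\widehat{\mathcal F}(w)=\frac1{2n}\|\widehat Xw-\widehat y\|_2^2+\Omega(w)\qquad\text{subject to }\|w\|_0\le s .
$$

**Theorem 3 (Optimization error).** For every $(X,y)$, with probability at least $1-\delta$, the following hold simultaneously for all penalties $\Omega:\mathbb R^d\to[0,\infty)$.

- (i) $\mathcal F(\widehat w)\le\frac{1+\epsilon}{1-\epsilon}\inf_{\|w\|_0\le s}\mathcal F(w)$.
- (ii) Suppose that $\Omega-\frac\lambda2\|\cdot\|_2^2$ is convex for some $\lambda\ge0$, and that $\mathcal F$ has an $s$-sparse minimizer $w_*$ over $\mathbb R^d$. With $\eta=\|Xw_*-y\|_2$,
$$
\frac1n\|X(\widehat w-w_*)\|_2^2+\lambda\|\widehat w-w_*\|_2^2\le\frac{16\epsilon^2\eta^2}n .
$$

**Remark.** One sketch serves every value of the tuning parameters for which the solution is $s$-sparse. Let $\phi_{\min}(2s)$ be the smallest $2s$-sparse eigenvalue of $X^\top X/n$. If $\lambda+\phi_{\min}(2s)>0$, then (ii) gives

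$$
\|\widehat w-w_*\|_2\le\frac{4\epsilon\eta}{\sqrt{n(\lambda+\phi_{\min}(2s))}} .
$$

For constant $\delta$, $\epsilon$ equals $\sqrt{s/m}$ up to a subpolynomial factor, so this has the dependence on $s$ and $m$ found in [1]. Here a cardinality constraint takes the place of their enlarged $\ell_1$ weight.

## 5 Conclusions

For every design, a sketch that does subpolynomial work per data entry can retain all sparse regressions with almost the optimal number of rows. Two questions remain open. One is whether $\Gamma^C$ can be reduced to a polylogarithm; our proof loses a polylogarithmic factor at each restart. The other is which designs admit a polynomial-time decoder with the same parameters.

## A Proofs of Main Theorems

### A.1 Proof of Theorem 1

Assume (2). Call a known matrix $U$ *$(r,\theta)$-good* if there is a matrix $U^*$, not necessarily known, with

$$\|U^*-U\|_F\le r,\qquad \nu(X-U^*)\le\theta .$$

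The zero matrix is $(d,\sqrt{K/M})$-good, with $U^*=X$.

**One round.** Suppose $U$ is $(r,\theta)$-good, where

$$r\ge1/N,\qquad \theta\ge\sqrt{K/M},\qquad \|X-U\|_F+r\le N.$$

We construct $\bar U$ with $\|\bar U-U\|_F\le r$ that is $(\Gamma^{-1/4}r,\,L^7\theta)$-good with probability at least $1-2L^{-3}$.

Put $\sigma=r^2/\Gamma\ge N^{-3}$ and $\mu=\sigma/\theta^2$. Consider the known convex set

$$
\mathcal K=\big\{U':\ \|U'-U\|_F\le r,\ \ \|U'\|_T\le3\theta\sqrt{M/K}\big\}.
$$

Lemma 1 gives $\|U^*\|_T\le1+2\theta\sqrt{M/K}$, so $U^*\in\mathcal K$.

Let $\alpha=1/(2\Gamma^4)$ and $q=\lceil\Gamma^5\rceil$. Start from $U^{(1)}=\mathrm{proj}_{\mathcal K}U$, where the projection is in Frobenius norm. For $j=1,\dots,q$, set

$$U^{(j+1)}=\mathrm{proj}_{\mathcal K}\big(U^{(j)}+\alpha\widehat G\big),$$

where $\widehat G$ is the filtered gradient at $X-U^{(j)}$. Let $\bar U$ be the average of $U^{(1)},\dots,U^{(q)}$.

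Condition on the past before step $j$, and write $Y=X-U^{(j)}$ and $D=U^*-U^{(j)}$. Then

$$\|Y\|_F\le N,\qquad \|D\|_F\le2r,\qquad \|D\|_T^2\le36\theta^2M/K.$$

By convexity and (3),

$$\langle G,D\rangle\ge\Psi(Y)-\Psi(X-U^*)\ge\Psi(Y)-\sigma/2 .$$

On the event of Lemma 4, it follows that

$$
\langle\mathbb E\widehat G,D\rangle\ge\tfrac12\Psi(Y)-(\tfrac12+2304L+16)\sigma\ge\tfrac12\Psi(Y)-2400L\sigma .
$$

Projection does not increase the distance to $U^*$. So on the same event,

$$
\mathbb E\|U^*-U^{(j+1)}\|_F^2\le\|D\|_F^2-2\alpha\langle\mathbb E\widehat G,D\rangle+\alpha^2\,\mathbb E\|\widehat G\|_F^2
\le\|D\|_F^2-\tfrac\alpha2\Psi(Y)+4801\alpha L\sigma .
$$

The complementary event has probability at most $1/N$, and there the squared distance is at most $4r^2$. Since $4r^2/N\le\alpha L\sigma$, averaging over both cases gives

$$
\mathbb E\|U^*-U^{(j+1)}\|_F^2\le\|D\|_F^2-\tfrac\alpha4\Psi(Y)+5000\alpha L\sigma .
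$$

Take full expectations, sum over $j$, and use the convexity of $\Psi$:

$$
\mathbb E\,\Psi(X-\bar U)\le\frac{16r^2}{\alpha q}+20000L\sigma\le L^2\sigma .
$$

By Markov's inequality, $2\Psi(X-\bar U)\le L^5\sigma$ with probability at least $1-2L^{-3}$. In that case put $\bar U^*=\bar U+\nabla\Psi(X-\bar U)$. Lemma 3 gives

$$
\|\bar U^*-\bar U\|_F\le L^{5/2}\Gamma^{-1/2}r\le\Gamma^{-1/4}r,\qquad \nu(X-\bar U^*)\le256L^{13/2}\theta\le L^7\theta ,
$$

as required.

**Iteration.** Start from $U=0$ and use fresh hashes in each round. After $j$ successful rounds the parameters are

$$r_j=d\,\Gamma^{-j/4},\qquad \theta_j=L^{7j}\sqrt{K/M}.$$

Stop at the first $J$ with $r_J\le1/N$. The condition $\|X-U\|_F+r\le N$ holds throughout, because $d+\sum_jr_j\le3d$.

Since $d\le N^{1/4}$, we have $J\le\lceil5L/\ln\Gamma\rceil\le6\sqrt{L/\ln L}$. Therefore $L^{7J}\le\Gamma^{42}$. The rounds use at most $Jq(q+1)\le\Gamma^{11}$ hashes, and all succeed with probability at least $1-2JL^{-3}\ge1-L^{-2}$.

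For the final $U$ and its witness $U^*$, (2) gives $\|(U^*-U)w\|_2\le1/N\le\theta_J$ on $T$. Adding the bounds of Lemma 1 for $X-U^*$ proves the theorem. ∎

### A.2 Proof of Theorem 2

Put $\epsilon_0=\epsilon/100$. We need two more lemmas, proved in Appendix B.

**Lemma 5.** Let $T$ be a test set for $X\in\mathbb R^{N\times d}$. From one batch, the decoder can estimate $\|Xw\|_2^2$ within additive error $\epsilon_0$ for all $w\in T$, with probability at least $1-2L^{-2}$.

**Lemma 6.** Let $X\in\mathbb R^{N\times d}$ and let $\mathcal C$ be a $k$-model. Let $A_1$ be the stack of $E$ and a Bernoulli block, and put $\omega(w)=16N\|A_1Xw\|_2$. With probability at least $1-1/N$,
$$\|Xw\|_2\le\omega(w)\le N^3\|Xw\|_2\qquad\text{for all }w\in\mathcal C .$$

A CountSketch with a sufficiently large constant times $d^2/\epsilon_0^2$ rows preserves all squared norms in a fixed $d$-dimensional subspace within $1\pm\epsilon_0$, with probability at least $0.99$ [10]. Condition on $A_0$ having this property for the column space of $X$, and put $X'=A_0X$. Condition also on the conclusion of Lemma 6 for $X'$.

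**A known net.** The Euclidean seminorm $\omega$ is known to the decoder. In each subspace of $\mathcal C$, choose an $N^{-4}$-net of $\{w:\omega(w)=1\}$ with respect to $\omega$. The union $T_0$ of these nets has at most $d^k(3N^4)^k\le e^K$ points. For $w\in T_0$, the number $x(w)=\|X'w\|_2^2$ lies in $[N^{-6},1]$.

**From additive to relative error.** Set $\beta_0(w)=1$. Suppose that $\beta_j\ge x$ on $T_0$. Then $\{w/\sqrt{\beta_j(w)}:w\in T_0\}$ is a test set for $X'$, and it is independent of the next batch. Use that batch and Lemma 5 to obtain estimates $a_j(w)$ of $x(w)/\beta_j(w)$. Put $\beta_{j+1}=(a_j+\epsilon_0)\beta_j$. On success,

$$x\le\beta_{j+1}\le x+2\epsilon_0\beta_j .$$

After $\lceil7L\rceil$ successful batches, the resulting function $\beta$ satisfies

$$x\le\beta\le\frac x{1-2\epsilon_0}+N^{-7}\le(1+4\epsilon_0)x .$$

**Extension to $\mathcal C$.** For $w\in\mathcal C$ with $\omega(w)=1$, take a nearest net point $w'$ in a subspace of $\mathcal C$ containing $w$, and set $f(w)=\beta(w')$. Since $w-w'\in\mathcal C$,

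$$\|X'(w-w')\|_2\le N^{-4}\le\|X'w\|_2/N .$$

Extend $f$ by positive homogeneity of degree two, and set $f=0$ where $\omega=0$. Then

$$f(w)=(1\pm5\epsilon_0)\|X'w\|_2^2=(1\pm7\epsilon_0)\|Xw\|_2^2\qquad\text{for all }w\in\mathcal C. \tag{5}$$

If an earlier failure leaves any step undefined, the decoder sets $f=0$. Including the replacement of Bernoulli blocks, (5) fails with probability at most

$$0.01+2/N+2\lceil7L\rceil L^{-2}\le0.1 .$$

**Amplification and output.** Let $A$ stack $O(\ln(1/\delta))$ independent copies of the sketch, and let $f$ now be the pointwise median of their estimates. With probability at least $1-\delta$, a strict majority of the copies satisfy (5) on all of $\mathcal C$. The median then does too.

The decoder chooses a positive semidefinite matrix $\Sigma$ with $f(w)=(1\pm7\epsilon_0)\,w^\top\Sigma w$ on $\mathcal C$. One exists, since $X^\top X$ qualifies. Every such choice satisfies $w^\top\Sigma w=(1\pm15\epsilon_0)\|Xw\|_2^2$ on $\mathcal C$.

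Finally, a scaled Gaussian matrix with $O((k+\ln(1/\delta'))/\epsilon^2)$ rows preserves squared norms on a fixed $k$-dimensional subspace within $1\pm\epsilon/2$, with probability at least $1-\delta'$. Taking $\delta'=d^{-k}/2$ shows that some matrix $R$ with $O(k\log d/\epsilon^2)$ rows does so on all of the known set $\Sigma^{1/2}\mathcal C$. The decoder selects such an $R$ and returns $\widehat X=R\Sigma^{1/2}$. ∎

### A.3 Proof of Theorem 3

On the event of Theorem 2, $\widehat{\mathcal F}=(1\pm\epsilon)\mathcal F$ on $s$-sparse vectors, because $\Omega\ge0$. This proves (i).

For (ii), put

$$z=\widehat w-w_*,\qquad v=Xw_*-y,\qquad \widehat v=\widehat Xw_*-\widehat y,\qquad a^2=\|Xz\|_2^2+n\lambda\|z\|_2^2 .$$

The function $c\mapsto\mathcal F(w_*+cz)$ is $(a^2/n)$-strongly convex and is minimized at $0$. Hence $\mathcal F(\widehat w)-\mathcal F(w_*)\ge a^2/(2n)$. Also $\widehat{\mathcal F}(\widehat w)\le\widehat{\mathcal F}(w_*)$. Subtracting these inequalities gives

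$$a^2\le\big(\|Xz\|_2^2-\|\widehat Xz\|_2^2\big)+2\big(\langle v,Xz\rangle-\langle\widehat v,\widehat Xz\rangle\big).$$

The vectors $(z,0)$ and $(w_*,-1)$ lie in one coordinate subspace of dimension $2s+1$. By polarization on that subspace, the right side is at most

$$\epsilon\|Xz\|_2^2+2\epsilon\eta\|Xz\|_2\le a^2/2+2\epsilon\eta a .$$

Thus $a\le4\epsilon\eta$. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Any $K$-sparse unit vector, rounded toward zero onto the lattice, gives an element of $\mathcal U$ at distance at most $1/2$ whose support lies in the original support. Apply this to the normalized vector of the $K$ largest entries of $Zw$. It follows that $\|Zw\|_{(K)}\le2\|Z\|_*$. With $v=Yw$, we get

$$\mathbb E\|Sv\|_{(K)}^2\le4\nu(Y)^2 .$$

The left side is at least $\frac KM\mathbb E\|Sv\|_2^2=\frac KM\|v\|_2^2$. This gives the second claim.

For the first claim, let $v'$ keep the $K$ largest entries of $v$. Average over the $g_i$ outside those positions and apply Jensen's inequality. Since $Sv'$ is $K$-sparse,

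$$\mathbb E\|Sv\|_{(K)}^2\ge\mathbb E\|Sv'\|_{(K)}^2=\mathbb E\|Sv'\|_2^2=\|v\|_{(K)}^2 .\qquad∎$$

### B.2 Proof of Lemma 2

The function $\Phi(V)=\frac\mu2\|V\|_*^2$ is convex and smooth away from $0$. The minimizer $V=V(Z)$ satisfies $Z=V+\nabla\Phi(V)$, so $V\ne0$ whenever $Z\ne0$. By the inverse function theorem, $\varphi$ is smooth at such $Z$. With $Q=\nabla^2\Phi(V)$,

$$\nabla^2\varphi(Z)=I-(I+Q)^{-1}.$$

This operator is positive semidefinite and is bounded above by both $I$ and $Q$. In particular $0\preceq P_b\preceq I$, and the same holds for each $H_i$.

**(a)** Differentiation under the expectation gives $G_i=\mathbb E[g_iW(SY)_{h(i)}]$. Fix $h$ and all $g_j$ with $j\ne i$. Then $W(SY)_{h(i)}$ is a Lipschitz function of $g_i$, with derivative $P_{h(i)}(SY)Y_i$ at all but at most one point. Gaussian integration by parts gives $G_i=H_iY_i$.

Since $\Psi$ is homogeneous of degree two, $\langle G,Y\rangle=2\Psi(Y)$. This is the second identity.

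**(b)** Put $\chi_{ib}=\mathbf 1\{h(i)=b\}-1/M$, so that

$$H_i-H_0=\sum_b\mathbb E[\chi_{ib}P_b(SY)] .$$

For fixed $b$, the variables $\chi_{1b},\dots,\chi_{Nb}$ are orthogonal, and their second moments are at most $1/M$. For a unit vector $x$, Bessel's inequality gives

$$\sum_i\|\mathbb E[\chi_{ib}P_bx]\|_2^2\le\frac1M\mathbb E\|P_bx\|_2^2\le\frac1M .$$

By Cauchy–Schwarz over $b$,

$$\sum_i\|(H_i-H_0)x\|_2^2\le M\sum_b\sum_i\|\mathbb E[\chi_{ib}P_bx]\|_2^2\le M .$$

**(c)** Differentiate $\Phi$ twice and discard a negative semidefinite term of rank one. For every direction $Z'$,

$$
\langle Z',QZ'\rangle\le\mu(p-1)\sum_{u,w}c_{u,w}(u^\top Z'w)^2,\qquad c_{u,w}=\Big(\frac{u^\top Vw}{\|V\|_*}\Big)^{p-2}.
$$

Hölder's inequality gives $\sum c_{u,w}\le(|\mathcal U||T|)^{2/p}\le e^2<8$. Taking diagonal blocks,

$$P_b\preceq\mu p\sum_{u,w}c_{u,w}u_b^2\,ww^\top .$$

Since $\sum_bu_b^2\le1$, we obtain $\sum_b\mathrm{tr}(DP_bD^\top)\le8\mu p\|D\|_T^2$. This also holds at $Z=0$. Take expectations and use $p\le4KL$. ∎

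### B.3 Proof of Lemma 3

By Lemma 2(a) and $H_i^2\preceq H_i$,

$$\|G\|_F^2\le\sum_iY_i^\top H_iY_i=2\Psi(Y).$$

For the second bound, regard $V=V(SY)$ as a function of the independent pairs $(h(i),g_i)$. For matrix-valued functions of these pairs, write $[\![f]\!]=(\mathbb E\|f\|_*^2)^{1/2}$. By (3),

$$a:=[\![V]\!]\le\sqrt{2\Psi(Y)/\mu}.$$

**A noise operator.** For $0\le\rho\le1$, perturb each pair independently as follows. With probability $1-\rho$, resample the whole pair. With probability $\rho$, keep $h(i)$ and replace $g_i$ by $\rho g_i+\sqrt{1-\rho^2}\,g_i'$, where $g_i'$ is an independent standard normal variable.

Let $\mathcal T_\rho$ be the associated averaging operator. The perturbation preserves the distribution, so $[\![\mathcal T_\rho V]\!]\le a$ by Jensen's inequality.

On a single pair, the operator has the following orthogonal eigenspaces, which span $L^2$:

- the constants, with eigenvalue $1$;
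- the mean-zero functions of $h(i)$, with eigenvalue $\rho$;
- for $j\ge1$, functions of $h(i)$ times the $j$-th Hermite polynomial of $g_i$, with eigenvalue $\rho^{j+1}$.

Taking tensor products gives an entrywise orthogonal expansion $V=\sum_{j\ge0}V^{(j)}$ with $\mathcal T_\rho V=\sum_j\rho^jV^{(j)}$.

**The coefficient of $\rho^2$.** The function $V$ is odd under $g\mapsto-g$, so it is orthogonal to all functions of $h$ alone. Hence $V^{(2)}$ is its projection onto the span of the functions $g_i\mathbf 1\{h(i)=b'\}$. In row $b$, the coefficient of this function is

$$\mathbb E[g_iV_b\mid h(i)=b'] .$$

The map $Z\mapsto V(Z)$ commutes with permutations and sign changes of rows. If $b'\ne b$, changing the signs of all $g_j$ with $h(j)=b'$ fixes $V_b$ and negates $g_i$. The coefficient therefore vanishes.

If $b'=b$, permutation symmetry shows that the coefficient does not depend on $b$. It thus equals

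$$\mathbb E[g_iV_{h(i)}]=\mathbb E[g_i(SY)_{h(i)}]-\mathbb E[g_iW(SY)_{h(i)}]=Y_i-G_i .$$

Consequently $V^{(2)}=S(Y-G)$, and $[\![V^{(2)}]\!]=\nu(Y-G)$.

**Bounding the coefficient.** By John's theorem, $\|\cdot\|_*$ is within a factor $\sqrt{Md}\le N$ of a Euclidean norm. Entrywise orthogonal projections are contractions on $L^2$ with values in a Euclidean space. Hence $[\![V^{(j)}]\!]\le Na$ for all $j$.

Let $q=\lceil\log_2N\rceil\le2L$. For $0\le\rho\le1/2$, the terms of degree above $q$ contribute at most $Na2^{-q}\le a$. So the polynomial $f(\rho)=\sum_{j\le q}\rho^jV^{(j)}$ has norm at most $2a$ on $[0,1/2]$.

Markov's polynomial inequality states that, on an interval of length $1/2$, differentiating a polynomial of degree at most $q$ multiplies its supremum by at most $4q^2$. By duality this holds for coefficients in any normed space. Applying it twice,

$$\nu(Y-G)=\tfrac12[\![f''(0)]\!]\le16q^4a\le256L^4a .\qquad∎$$

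### B.4 Proof of Lemma 4

We use two bounds from [19] for independent symmetric $d\times d$ random matrices.

- *Hoeffding.* If $q$ matrices are centered and have norm at most $1$, their average has norm at least $x$ with probability at most $2de^{-qx^2/8}$.
- *Chernoff.* Suppose the matrices are positive semidefinite with norm at most $R$, and their expected sum has norm at most $a$. For $x\ge ea$, their sum has norm at least $x$ with probability at most $d(ea/x)^{x/R}$.

By the first bound, except with probability $2d(N+1)e^{-\Gamma/128}\le1/N$,

$$\|\widehat H_i-H_i\|\le\frac1{4\Gamma^2}\qquad(0\le i\le N). \tag{6}$$

Fix an outcome of step 1 that satisfies (6).

**The system (4) is feasible.** Put

$$Q=H_0+I/\Gamma,\qquad \Delta_i=Q^{-1/2}(H_i-H_0)Q^{-1/2}.$$

Let $\Pi_i$ be the spectral projector of $\Delta_i$ for eigenvalues above $1$, and take $F_i=Q^{1/2}\Pi_iQ^{-1/2}$. Since $I/\Gamma\preceq Q\preceq2I$, the norm constraints hold.

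Next,

$$\Pi_i\preceq\Delta_i^2\preceq\Gamma\,Q^{-1/2}(H_i-H_0)^2Q^{-1/2}.$$

Lemma 2(b) gives $\sum_i\Pi_i\preceq M\Gamma^2I$. Hence

$$\sum_iF_i^\top F_i\preceq2Q^{-1/2}\Big(\sum_i\Pi_i\Big)Q^{-1/2}\preceq2M\Gamma^3I .$$

Finally,

$$(I-F_i)H_i(I-F_i)^\top=Q^{1/2}(I-\Pi_i)\big(Q^{-1/2}H_0Q^{-1/2}+\Delta_i\big)(I-\Pi_i)Q^{1/2}\preceq2Q .$$

By (6) and $\|I-F_i\|^2\le2\Gamma$, replacing $H_i,H_0$ by their estimates costs at most $\frac1{2\Gamma}+\frac1{2\Gamma^2}\le\frac1\Gamma$ in operator norm. So (4) holds for these $F_i$.

The same comparison in the opposite direction shows that every solution of (4), including the one chosen by the decoder, satisfies

$$(I-F_i)H_i(I-F_i)^\top\preceq2H_0+\tfrac4\Gamma I. \tag{7}$$

**Bias.** The hash in step 3 is independent of the filters, so $\mathbb E\widehat G_i=F_iH_iY_i$. By Cauchy–Schwarz, (7) and Lemma 2(a),

$$
\langle G-\mathbb E\widehat G,D\rangle=\sum_iD_i^\top(I-F_i)H_iY_i\le\sqrt{2\Psi(Y)\,c}\le\tfrac12\Psi(Y)+c,
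$$

where $c=2\,\mathrm{tr}(DH_0D^\top)+4\|D\|_F^2/\Gamma$. Lemma 2(c) gives the stated bound.

**Second moment.** Grouping the rows by bucket,

$$
\|\widehat G\|_F^2\le\kappa\,\|W(SY)\|_F^2,\qquad \kappa=\max_ig_i^2\cdot\max_b\Big\|\sum_{i:\,h(i)=b}F_i^\top F_i\Big\| .
$$

Apply the Chernoff bound with $R=2\Gamma$, $a=2\Gamma^3$ and $x=12\Gamma^3$. The second maximum exceeds $12\Gamma^3$ with probability at most $Md\,2^{-6\Gamma^2}\le N^{-30}$. The first maximum exceeds $\Gamma/24$ with probability at most $2Ne^{-\Gamma/48}\le N^{-30}$.

Outside these two events, $\kappa\le\Gamma^4/2$. By (3), this case contributes at most $\Gamma^4\Psi(Y)$ to the expectation.

In all cases, $\|W(SY)\|_F\le\|SY\|_F\le N\|g\|_2$ and $\kappa\le2M\Gamma^3\|g\|_2^2$. Hence $\|\widehat G\|_F^2\le N^4\|g\|_2^4$. Since $\mathbb E\|g\|_2^8\le105N^4$, Cauchy–Schwarz bounds the contribution of the two exceptional events by

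$$11N^6(2N^{-30})^{1/2}\le N^{-3}.\qquad∎$$

### B.5 Proof of Lemma 5

Use the Gaussian hashes of the batch to obtain $U$ from Theorem 1, and condition on its conclusion. Put $\Lambda=\Gamma^{43}$.

Fix $w\in T$, and let $v=(X-U)w$ and $z=(X+U)w$. Then $\|z\|_2\le3\Lambda$, and

$$\|Xw\|_2^2=\|Uw\|_2^2+\langle z,v\rangle .$$

Let $B$ be the Bernoulli block of the batch. The decoder knows $Uw$, $Bz$ and $Bv$. It forms $100K$ disjoint groups of $\lfloor M/(100K)\rfloor\ge M/(200K)$ rows each. In each group it averages $M(Bz)_b(Bv)_b$, and it estimates $\langle z,v\rangle$ by the median of these averages.

Write $v=v'+v''$, where $v'$ keeps the $K$ largest entries. By Theorem 1,

$$|\langle z,v'\rangle|\le3\Lambda^2\sqrt{K/M},\qquad \|v''\|_\infty\le\Lambda/\sqrt M .$$

The variables $\zeta_b=M(Bz)_b(Bv'')_b$ are independent and have mean $\langle z,v''\rangle$. Expanding the fourth moments gives

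$$
\mathbb E\zeta_b^2\le3\|z\|_2^2\|v''\|_2^2+M\sum_iz_i^2(v_i'')^2\le36\Lambda^4 .
$$

Call a group *inaccurate* if its average of the $\zeta_b$ differs from $\langle z,v''\rangle$ by more than $1000\Lambda^2\sqrt{K/M}$. By Chebyshev's inequality, each group is inaccurate with probability at most $1/100$.

The number of inaccurate groups is a sum of independent indicators with mean at most $K$. So is the number of rows of $B$ that meet the support of $v'$. Each of these counts reaches $10K$ with probability at most $(e/10)^{10K}\le e^{-10K}$.

If neither does, more than $80K$ groups are accurate and avoid the support of $v'$. In these groups the observed statistic equals $\zeta_b$. The median is then within

$$1003\Lambda^2\sqrt{K/M}\le\epsilon_0$$

of $\langle z,v\rangle$. After a union bound over $T$, the total failure probability is at most $L^{-2}+2e^{-9K}\le2L^{-2}$. ∎

### B.6 Proof of Lemma 6

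Fix a unit vector $v\in\mathbb R^N$. We show that $\|A_1v\|_2\ge1/(8N)$ except with probability $(3/4)^M$.

Suppose first that fewer than $M$ entries of $v$ have magnitude at least $1/(8N)$. The remaining entries have $\ell_1$ norm at most $1/8$, and the large entries have $\ell_1$ norm at least $7/8$. Therefore

$$\|Ev\|_1\ge t_0\big(\tfrac7{16}-\tfrac18\big)\ge\tfrac14 .$$

Since $E$ has at most $N^2$ rows, $\|Ev\|_2\ge1/(4N)$.

Otherwise, at least $M$ entries have magnitude at least $1/(8N)$. Each row of $B$ meets one of them with probability at least $1-1/e>1/2$. Condition on the support of that row and on its other signs. At least one of the two values of the remaining sign gives $|(Bv)_b|\ge1/(8N)$. The rows are independent, so all of them fail with probability at most $(3/4)^M$.

Now take an $N^{-3}$-net of the unit sphere in the image under $X$ of each subspace of $\mathcal C$. These nets have at most $d^k(3N^3)^k\le e^K$ points in total. The lower bound holds at all of them except with probability $e^K(3/4)^M\le1/N$.

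Since $\|A_1\|\le\|A_1\|_F\le2N$, every unit vector $v\in X\mathcal C$ then satisfies

$$\frac1{16N}\le\frac1{8N}-\frac2{N^2}\le\|A_1v\|_2\le2N .$$

Multiplying by $16N$ proves the lemma. ∎
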